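# How Many Cliques Can Radon Basis Pursuit Recover?

Claude

*Autonomous unpublished manuscript*

## Abstract

Radon basis pursuit reconstructs a weighted family of $k$-cliques on $n$ vertices from the weights it induces on $j$-subsets. We ask how large the family can be if all weights on it, of either sign, must be recovered. Fix $2\le j<k$, let $n\to\infty$, and allow arbitrary overlaps. We prove that the maximum is $\Theta(n^j)$ for exact recovery, while under the irrepresentable condition it is at least $n^{j-o(1)}$ but is $o(n^j)$. For stable recovery with a fixed null space constant $\rho<1$, there is a sharp threshold
$$\rho_*=1-\frac jk+\binom kj^{-1}.$$
The maximum is at least $n^{j-o(1)}$ but is $o(n^j)$ when $\rho\ge\rho_*$, and it falls short of $n^j$ by a power of $n$ when $\rho<\rho_*$. For triangles observed through pairs, the maximum under the irrepresentable condition equals the Ruzsa–Szemerédi number up to $O(n)$.

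## 1 Introduction

In this paper we study the capacity of the clique identification method proposed in [1] and expanded in [2]. The method observes the interaction frequencies of all $j$-subsets of a population and looks for groups of size $k$ by $\ell_1$ minimization. The overlap theorem of [1] guarantees success when any two groups share at most $j-2$ members. Such a family has $O(n^{j-1})$ groups, although there are $\binom nj$ observations. Three examples with pairwise data suggest that much more is possible.

**Motivating example 1 (Disjoint Teams)** For $j=2$ the overlap theorem requires disjoint teams. It therefore certifies at most $n/k$ groups from about $n^2/2$ observations.

**Motivating example 2 (Networks without Accidental Triangles)** Ruzsa and Szemerédi [3] constructed graphs with $n^{2-o(1)}$ edges in which every edge lies in exactly one triangle. These triangles satisfy the irrepresentable condition of [1] with constant $2/3$.

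**Motivating example 3 (Triples with a Prescribed Sum)** Number the players $1,\dots,n$, and let three players form a group when their numbers add up to $\lfloor 3n/2\rfloor$. There are about $n^2/8$ groups, and the network has many triangles that are not groups. The irrepresentable condition fails, yet we shall see that basis pursuit recovers every choice of weights exactly.

*What is the largest family that can be recovered, and how does the answer depend on the stability we demand?* We determine the order of the maximum for exact recovery. We also determine exactly which stability constants are compatible with the exponent $j$.

Kaba et al. [4] describe the recoverable supports of a general dictionary and work out the cases of graph incidence matrices and partial Fourier matrices. For the Radon basis we know of no earlier upper bound on their size beyond the number of observations. Our constructions adapt Strassen's quadratic weights for matrix multiplication [5] (see also [6]) and the hypergraphs of Alon and Shapira [7].

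The main work lies in the upper bounds, which make no assumption on overlaps or on the form of the dual certificate. We average certificates over random signs, which measures how much each observation contributes to certifying each clique. We then combine large contributions to different cliques inside one false clique.

The paper is organized as follows. Section 2 formulates the problem. Section 3 treats exact recovery and the irrepresentable condition, and Section 4 treats stable recovery. Section 5 gives sharper answers for triangles. The proofs are in the Appendix.

## 2 Problem Formulation

Throughout, $2\le j<k$ are fixed, $K=\binom kj$, and $V$ is a set of $n\ge j+k$ vertices.

### 2.1 Radon Basis Pursuit

Let $A$ have rows indexed by the $j$-subsets $\sigma$ of $V$ and columns $a_\tau$ indexed by the $k$-subsets $\tau$. Its entry is $1$ if $\sigma\subset\tau$, in which case we call $\sigma$ a *face* of $\tau$, and $0$ otherwise. The matrix of [1] is $A/\sqrt K$, and this scaling affects none of our results. Given $b=Ax_0$, the reconstruction program is
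$$\mathcal P_1:\qquad \min\|x\|_1\quad\text{subject to}\quad Ax=b .$$

A *support* $T$ is a family of $k$-sets, called its *members*. We write $A_T$ and $A_{T^c}$ for the corresponding submatrices of columns, and $*$ for the transpose. We say that $T$ has *overlaps at most $r$* if distinct members share at most $r$ vertices.

### 2.2 Three Notions of Recovery

The *null space constant* $\rho(T)$ is the least $\rho\ge0$ such that
$$\|h_T\|_1\le\rho\,\|h_{T^c}\|_1\qquad\text{for all }h\in\ker A,$$
and is infinite if there is no such $\rho$. We use two standard facts [8, Chapter 4]. First, every $x_0$ supported in $T$ is the unique solution of $\mathcal P_1$ if and only if $\rho(T)<1$. Second, for $0<\rho<1$, we have $\rho(T)\le\rho$ if and only if
$$\|z-x\|_1\le\frac{1+\rho}{1-\rho}\bigl(\|z\|_1-\|x\|_1+2\|x_{T^c}\|_1\bigr)\qquad\text{whenever }Az=Ax .$$
This inequality, with $\rho$ independent of $n$, is what we mean by *stable recovery*.

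The *irrepresentable condition* is $\alpha(T)<1$, where
$$\alpha(T)=\|A_{T^c}^*A_T(A_T^*A_T)^{-1}\|_\infty .$$
The norm is the largest absolute row sum, and $\alpha(T)=\infty$ if the inverse does not exist. Every $h\in\ker A$ satisfies $h_T=-(A_T^*A_T)^{-1}A_T^*A_{T^c}h_{T^c}$ when the inverse exists, so $\rho(T)\le\alpha(T)$.

Our objects of study are
$$M_{\rm ex}(n)=\max_{\rho(T)<1}|T|,\qquad M_{\rm irr}(n)=\max_{\alpha(T)<1}|T|,\qquad M(n,\rho)=\max_{\rho(T)\le\rho}|T| .$$

### 2.3 Supports with Overlaps at Most $j-1$

A $j$-set is *covered* if it lies in a member. Let $f(X)$ be the number of covered $j$-subsets of $X\subset V$. If $T$ has overlaps at most $j-1$, then $A_T^*A_T=KI$ and, as computed in [1],
$$\alpha(T)=\max_{\tau\notin T}f(\tau)/K. \tag{1}$$
For these supports, the irrepresentable condition says that no false clique has all its faces covered.

## 3 Exact Recovery

### 3.1 Recovering a Constant Fraction of the Dimension

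**Theorem 1** *There is $c=c(j,k)>0$ such that*
$$c\,n^j\le M_{\rm ex}(n)\le(1+o(1))\binom nj\Big/\binom kj .$$
*The lower bound is attained by supports with overlaps at most $j-1$ and $\rho(T)\le1-c/n^2$.*

The upper bound is asymptotically the number of cliques in a perfect packing of the $j$-sets. It holds even though members may share faces. The lower bound rests on the following criterion, which allows false cliques to be fully covered.

**Lemma 1** *Let $T$ have overlaps at most $j-1$, and let $B\ge1$. Suppose a function $u$ on $j$-sets satisfies*

1. *$\|u\|_\infty\le B$;*
2. *$\langle a_t,u\rangle=0$ for every $t\in T$;*
3. *$\langle a_\tau,u\rangle\ge1$ for every $\tau\notin T$ with $f(\tau)=K$.*

*Then $\rho(T)\le1-1/(2K^2B)$.*

### 3.2 The Reach of the Irrepresentable Condition

**Theorem 2** *We have $M_{\rm irr}(n)\ge n^{j-o(1)}$ and $M_{\rm irr}(n)=o(n^j)$.*

The upper bound assumes no margin: $\alpha(T)$ may tend to $1$ at any rate. Together, Theorems 1 and 2 give $M_{\rm irr}(n)/M_{\rm ex}(n)\to0$.

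## 4 Stable Recovery

Define
$$\rho_*=\frac{\binom{k-1}{j}+1}{\binom kj}=1-\frac jk+\frac1K .$$
Since $\binom{k-1}{j-1}\ge2$, we have $\rho_*<1$.

**Theorem 3** *Fix $0\le\rho<1$.*

1. *If $\rho<\rho_*$, then $M(n,\rho)=O_\rho(n^{j-c_k})$, where $c_k=2^{-k2^k}$.*
2. *If $\rho\ge\rho_*$, then $M(n,\rho)\ge n^{j-o(1)}$ and $M(n,\rho)=o(n^j)$.*

To see where $\rho_*$ comes from, take a member and exchange one of its vertices. The resulting false clique keeps $\binom{k-1}{j}$ covered faces. In a large support, the new vertex can be chosen so that one more face is covered. Part 1 says that no choice of overlaps or certificates avoids this cost. The next lemma says that nothing worse is forced, and it gives the lower bounds in Theorems 2 and 3.

**Lemma 2** *There are supports with overlaps at most $j-1$, $|T|\ge n^{j-o(1)}$ and $\alpha(T)\le\rho_*$.*

## 5 Application: Triangles from Pairwise Interactions

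Let $\mathrm{RS}(n)$ be the largest number of triangles in an $n$-vertex graph in which every edge lies in exactly one triangle. By [3], $\mathrm{RS}(n)\ge n^{2-o(1)}$ and $\mathrm{RS}(n)=o(n^2)$.

**Theorem 4** *Let $j=2$ and $k=3$.*

1. *$\mathrm{RS}(n)\le M_{\rm irr}(n)\le\mathrm{RS}(n)+162n$.*
2. *For fixed $\rho$,*
$$M(n,\rho)=\begin{cases}\Theta_\rho(n^{3/2}),&5/9\le\rho<2/3,\\ \Theta_\rho(\mathrm{RS}(n)),&2/3\le\rho<1.\end{cases}$$
3. *The largest support with overlaps at most $1$ and $\rho(T)<1$ has $n^2/8+O(n)$ members.*

Thus the extremal networks of the kind in Motivating example 2 are asymptotically optimal for the irrepresentable condition. Motivating example 3 is asymptotically optimal for exact recovery of edge-disjoint triangles. Part 3 is a short deduction from Lemma 1 and the determination of the border subrank of matrix multiplication [5, 9].

## 6 Conclusion

For fixed $2\le j<k$, Radon basis pursuit can exactly recover a number of cliques proportional to the number of observations. On such supports the irrepresentable condition must eventually fail, and the null space constant must tend to $1$. Giving up a factor $n^{o(1)}$ lowers that constant to $\rho_*$, and no smaller fixed constant can be had at this price.

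Our upper bounds concern all sign patterns on a support, as the irrepresentable condition does. They make no claim about recovering nonnegative signals only. We have not determined the leading constant of $M_{\rm ex}(n)$, which for triangles lies between $1/8$ and $1/6$. Nor have we determined the exponent below $\rho_*$, except in the range of Theorem 4.

## A. Appendix

### A.1 Notations and Certificates

Implied constants depend only on $j$, $k$ and any displayed subscripts. Write $[k]=\{1,\dots,k\}$. The letter $S$ always denotes a $j$-subset of $[k]$.

Given a partition $V=V_1\cup\dots\cup V_k$, a *transversal* is a $k$-set $t$ with one vertex $t_a$ in each $V_a$. We put $t_I=\{t_a:a\in I\}$. A random partition shows that any family of $k$-sets has a subfamily of proportion at least $k^{-k}$ consisting of transversals of one partition.

If $\alpha(T)<\infty$ and $v$ is in the column span of $A_T$, then $v=A_T(A_T^*A_T)^{-1}A_T^*v$. Hence, as in [10],
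$$|\langle a_\tau,v\rangle|\le\alpha(T)\max_{t\in T}|\langle a_t,v\rangle|\qquad(\tau\notin T). \tag{2}$$

**Lemma A-1** *Let $0\le\rho\le1$. Then $\rho(T)\le\rho$ if and only if for every $\varepsilon\in\{\pm1\}^T$ there is a vector $w^\varepsilon$, called a certificate, with*
$$A_T^*w^\varepsilon=\varepsilon,\qquad\|A_{T^c}^*w^\varepsilon\|_\infty\le\rho .$$
*In that case $|T|\le\binom nj$, and every certificate has $\|w^\varepsilon\|_\infty\le C$, where $C=C(j,k)$.*

**Proof.** Given certificates and $h\in\ker A$, choose $\varepsilon$ with $\langle\varepsilon,h_T\rangle=\|h_T\|_1$ and use $\langle A^*w^\varepsilon,h\rangle=0$.

Conversely, if $\rho(T)\le\rho$, the functional $h_{T^c}\mapsto-\langle\varepsilon,h_T\rangle$ on $\{h_{T^c}:h\in\ker A\}$ is well defined and has norm at most $\rho$ with respect to $\ell_1$. By Hahn–Banach it is represented by some $g$ with $\|g\|_\infty\le\rho$. The vector $(\varepsilon,g)$ is orthogonal to $\ker A$, so it equals $A^*w^\varepsilon$ for some $w^\varepsilon$.

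The columns of $A_T$ are independent, which bounds $|T|$. Finally, the square inclusion matrix of $j$-subsets against $k$-subsets of a $(j+k)$-set is invertible [11]. Applying its inverse on each $(j+k)$-subset of $V$ gives $\|w\|_\infty\le C\|A^*w\|_\infty$. ∎

Whenever $T\ne\emptyset$ and $\rho(T)\le\rho\le1$, we fix certificates with $w^{-\varepsilon}=-w^\varepsilon$. For uniform $\varepsilon$, $U\subset T$ and $t\in T$, set
$$\widehat w_\sigma(U)=\mathbb E\Bigl[w^\varepsilon_\sigma\prod_{s\in U}\varepsilon_s\Bigr],\qquad \lambda(t,\sigma)=\widehat w_\sigma(\{t\}),\qquad y_\tau(t)=\sum_{\sigma\subset\tau}\lambda(t,\sigma).$$
The coefficients with $|U|$ even vanish. The certificate equations and Parseval's identity give
$$\sum_{\sigma\subset t}\lambda(t,\sigma)=1,\qquad \sum_{t\in T}\lambda(t,\sigma)^2\le\sum_{U\subset T}\widehat w_\sigma(U)^2\le C^2. \tag{3}$$

For distinct $t,t'\in T$ and any $k$-set $\tau\notin\{t,t'\}$,
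$$y_\tau(t)+y_\tau(t')=\mathbb E\bigl[(\varepsilon_t+\varepsilon_{t'})\langle a_\tau,w^\varepsilon\rangle\bigr]\le\rho . \tag{4}$$
Indeed, the expectation is zero if $\tau\in T$. Otherwise we use $\mathbb E|\varepsilon_t+\varepsilon_{t'}|=1$.

Call a $k$-set $\tau$ *generic* if $|\tau\cap t|\le j$ for every $t\in T$. Since $|T|\le n^j$, all but an $O(1/n)$ fraction of $k$-sets are generic. A generic set is not in $T$, and each member contains at most one of its faces.

### A.2 Proof of Lemma 1 and the Lower Bound in Theorem 1

Let $\kappa=1/(2K^2B)$. Put $w_\sigma=\varepsilon_t(1/K-\kappa u_\sigma)$ if $\sigma\subset t\in T$, and $w_\sigma=0$ if $\sigma$ is not covered. The factors $1/K-\kappa u_\sigma$ are positive, and $\langle a_t,w\rangle=\varepsilon_t$ on $T$.

Let $\tau\notin T$. If $f(\tau)=K$, then $|\langle a_\tau,w\rangle|\le1-\kappa\langle a_\tau,u\rangle\le1-\kappa$. Otherwise
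$$|\langle a_\tau,w\rangle|\le(K-1)\Bigl(\frac1K+\frac1{2K^2}\Bigr)\le1-\frac1{2K}\le1-\kappa .$$
Lemma A-1 now gives Lemma 1.

For Theorem 1, let $q=\lfloor n/k\rfloor$ and identify part of $V$ with $[k]\times\{0,\dots,q-1\}$. Let $T$ consist of the sets $\{(a,P(a)):a\in[k]\}$, where $P$ is a polynomial of degree less than $j$ with integer coefficients in $[0,q/(jk^{j-1}))$. There are $\Omega(n^j)$ members, and their overlaps are at most $j-1$.

Let $\Delta$ be the forward difference operator on sequences, and consider the quadratic form
$$Q(x_1,\dots,x_k)=\sum_{a=1}^{k-j}\bigl((\Delta^jx)_a\bigr)^2 .$$
Since $j\ge2$, we can distribute its monomials to write $Q=\sum_SQ_S$, where $Q_S$ involves only the variables in $S$. Give the $j$-set $\{(a,x_a):a\in S\}$ the value $u=Q_S(x)$, and put $u=0$ on all other $j$-sets. Then $\|u\|_\infty=O(n^2)$, and $\langle a_t,u\rangle=0$ on $T$.

If $f(\tau)=K$, the vertices of $\tau$ have distinct first coordinates. So $\tau=\{(a,x_a):a\in[k]\}$, and $\langle a_\tau,u\rangle=Q(x)$ is a nonnegative integer. If it is zero, then $x$ is the sequence of values of a polynomial of degree less than $j$. This polynomial agrees with that of a member in $j$ places, so $\tau\in T$. Lemma 1 therefore applies with $B=O(n^2)$. ∎

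### A.3 Proof of Lemma 2

Alon and Shapira [7] proved that, for fixed $2\le j<k$, there are families of $n^{j-o(1)}$ $k$-sets on $n$ vertices in which any three distinct members span more than $3k-2j+1$ vertices. In such a family each $j$-set lies in at most two members. A greedy selection thus gives a subfamily $T$ of proportion at least $1/(K+1)$ with overlaps at most $j-1$.

We show by induction on $q$, for $j+1\le q\le k$, that
$$f(X)\le\binom{q-1}{j}+1\qquad\text{if $|X|=q$ and $X$ lies in no member.}$$
By (1), the case $q=k$ proves the lemma.

Suppose first that $X\setminus\{v\}\subset t$ for some $v\in X$ and $t\in T$. It suffices to show that at most one covered $j$-subset of $X$ contains $v$. Two such subsets would lie in members $t',t''$ different from $t$. If $t'=t''$, then $|t\cap t'|\ge j$. Otherwise $|t\cup t'\cup t''|\le k+1+2(k-j)$. Both are impossible.

Suppose next that no $(q-1)$-subset of $X$ lies in a member. If $q=j+1$, then $f(X)=0$. Otherwise put $D=\binom{q-1}{j}$, so that $D\ge q-1$. Summing the induction hypothesis over the $(q-1)$-subsets of $X$ gives
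$$(q-j)f(X)\le q\binom{q-2}{j}+q=(q-j)D-\frac{jD}{q-1}+q\le(q-j)(D+1).\qquad∎$$

### A.4 Proof of the Upper Bounds in Theorems 1 and 3-2

Assume $\rho(T)\le\rho\le1$. Let $m(\sigma)$ be the sum of the two largest values of $|\lambda(t,\sigma)|$ over members $t\supset\sigma$, with missing values counted as zero.

**Lemma A-2** *For a uniformly random $k$-set $\tau$,*
$$\mathbb E\,\max\Bigl\{0,\ \sum_{\sigma\subset\tau}m(\sigma)-\rho\Bigr\}=O(n^{-1/2}).$$

**Proof.** We use a form of the classical Riesz product argument. Since $m\le2C$, nongeneric sets contribute $O(1/n)$.

Let $N(\sigma)$ be the set of at most two members that define $m(\sigma)$. For generic $\tau$, the sets $N(\sigma)$ with $\sigma\subset\tau$ are disjoint. Call their union $N(\tau)$. For $t\in N(\sigma)$, choose $\theta_t=\pm1$ with $\theta_t\lambda(t,\sigma)=|\lambda(t,\sigma)|$. Average the inequality $\langle a_\tau,w^\varepsilon\rangle\le\rho$ over those $\varepsilon$ that equal $\theta$ on $N(\tau)$. This gives
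$$\sum_{\sigma\subset\tau}\ \sum_{U\subset N(\tau)}\widehat w_\sigma(U)\prod_{t\in U}\theta_t\le\rho .$$
The terms with $U\subset N(\sigma)$ add up to $\sum_{\sigma\subset\tau}m(\sigma)$, because even coefficients vanish.

In every other term, $|U|\le2K$ and some member in $U$ meets $\tau\setminus\sigma$. For fixed $\sigma$ and $U$, this has probability $O(1/n)$ given $\tau\supset\sigma$. By (3), the sum of the squares of these terms has expectation $O(1/n)$. Each $\tau$ has $O(1)$ such terms, so the sum of their absolute values has expectation $O(n^{-1/2})$. ∎

We transfer this estimate from typical $k$-sets to members by the hypergraph removal lemma of Gowers and of Nagle, Rödl, Schacht and Skokan. We use the following form [12].

> For every $\eta>0$ there is $\gamma=\gamma(\eta,j,k)>0$ with the following property. Let $L$ be a family of $j$-subsets of $[k]$, and let $E_S\subset V^S$ for $S\in L$. Suppose fewer than $\gamma n^k$ tuples $x\in V^k$ satisfy $x_S\in E_S$ for all $S\in L$. Then all such tuples can be destroyed by deleting at most $\eta n^j$ elements from each $E_S$.

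**Lemma A-3** *Let $0<\beta<1/K$ and $\emptyset\ne T'\subset T$. There are a partition of $V$, a family $F\subset T'$ of transversals with $|F|=\Omega_\beta(|T'|)$, and a nonempty family $L$ of $j$-subsets of $[k]$ such that:*

1. *for every $t\in F$, $L=\{S:\lambda(t,t_S)\ge\beta\}$, and hence $\sum_{S\in L}\lambda(t,t_S)\ge1-K\beta$;*
2. *for each $S$, both $\lambda(t,t_S)$ and $m(t_S)$ vary by at most $\beta$ over $t\in F$;*
3. *for each $S\in L$, the map $t\mapsto t_S$ is injective on $F$.*

*Call a $k$-set $\tau$ assembled if, for each $S\in L$, it contains the face $\sigma_S=(t^S)_S$ of some $t^S\in F$. If $|T'|\ge\delta n^j$ and $n\ge n_0(\beta,\delta)$, there are $\Omega_{\beta,\delta}(n^k)$ assembled sets.*

**Proof.** Pass to transversals. The quantities in 1 and 2 are bounded, so the pigeonhole principle gives these two properties, and $L$ is nonempty by (3). Also by (3), for $S\in L$ at most $C^2/\beta^2$ remaining members have a given face $t_S$. A greedy selection gives 3.

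Apply the removal lemma to $E_S=\{t_S:t\in F\}$. By 3, destroying the tuples of $F$ takes at least $|F|=\Omega_\beta(\delta n^j)$ deletions. Hence $\Omega_{\beta,\delta}(n^k)$ tuples satisfy all the conditions. Only $O(n^{k-1})$ tuples have a repeated entry, and each $k$-set arises from at most $k!$ tuples. ∎

Fix a small $\beta>0$ and let $\Lambda(t)=\{\sigma\subset t:\lambda(t,\sigma)\ge\beta\}$. Call a member $t$ *bad* if
$$\sum_{\sigma\in\Lambda(t)}m(\sigma)>\rho+(K+1)\beta ,$$
and *good* otherwise. Suppose that at least $\delta n^j$ members are bad, and apply Lemma A-3 to them. By properties 1 and 2, every assembled $\tau$ has $\sum_{\sigma\subset\tau}m(\sigma)>\rho+\beta$. For large $n$ this contradicts Lemma A-2. So only $o(n^j)$ members are bad, uniformly in $T$.

On the other hand, every member satisfies
$$\sum_{\sigma\in\Lambda(t)}m(\sigma)\ge\sum_{\sigma\in\Lambda(t)}\lambda(t,\sigma)\ge1-K\beta . \tag{5}$$
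Put $\beta'=(2K+1)\beta$. If $\rho<1$ is fixed, choose $\beta$ with $\beta'<1-\rho$. Then every member is bad, which proves the upper bound in Theorem 3-2.

For Theorem 1, take $\rho=1$. By (5), a good member satisfies $m(\sigma)-\lambda(t,\sigma)\le\beta'$ for each $\sigma\in\Lambda(t)$. By the definition of $m$, each $\sigma$ therefore lies in at most one good member with $\lambda(t,\sigma)>\beta'$. Summing these values of $\lambda$, and then using Lemma A-2, we get
$$(1-K\beta')\,\#\{\text{good members}\}\le\sum_\sigma m(\sigma)=\frac{\binom nj}{K}\,\mathbb E\sum_{\sigma\subset\tau}m(\sigma)\le(1+o(1))\frac{\binom nj}{K}.$$
Let $n\to\infty$ and then $\beta\to0$. ∎

### A.5 Proof of the Upper Bound in Theorem 2

Suppose $\alpha(T)<1$ and $|T|\ge\delta n^j$, with $\delta>0$ fixed and $n$ large. Put $G=A_T^*A_T$ and use the certificates $w^\varepsilon=A_TG^{-1}\varepsilon$. Then
$$Gy_\tau=A_T^*a_\tau,\qquad\|y_\tau\|_1<1\quad(\tau\notin T).$$
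Apply Lemma A-3 to $T$ with $\beta=1/(4K^3)$.

By (3), for each $\sigma$ only $O(1)$ members have $|\lambda(t,\sigma)|\ge\beta/K$. For all but an $O(1/n)$ fraction of the $k$-sets $\tau$, there is no face $\sigma\subset\tau$ for which such a member meets $\tau\setminus\sigma$. Choose a generic assembled $\tau$ with this property.

*Case $|L|=K$.* By property 3, the vector $v=\sum_{t\in F}a_t$ has entries $0$ and $1$. It equals $1$ on all faces of $\tau$. Thus $\langle a_\tau,v\rangle=K=\max_{t\in T}|\langle a_t,v\rangle|$, contradicting (2).

*Case $|L|\le K-1$.* The members $t^S$, $S\in L$, are distinct because $\tau$ is generic. For each face $\sigma\ne\sigma_S$ of $\tau$, the member $t^S$ meets $\tau\setminus\sigma$, so $|\lambda(t^S,\sigma)|<\beta/K$. Properties 1 and 2 now give
$$y_\tau(t^S)\ge\lambda(t^S,\sigma_S)-\beta\ge0,\qquad \sum_{S\in L}y_\tau(t^S)\ge1-3K\beta .$$
Since $\|y_\tau\|_1<1$, the negative entries of $y_\tau$ have total mass at most $3K\beta$.

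The entries of $G$ lie in $[0,K]$, and its diagonal entries are $K$. Row $t^S$ of the equation for $y_\tau$ therefore gives
$$1=\langle a_{t^S},a_\tau\rangle\ge Ky_\tau(t^S)-3K^2\beta .$$
Summing over $L$, we obtain $1-3K\beta\le(K-1)(1/K+3K\beta)$. This says $\beta\ge1/(3K^3)$, a contradiction. ∎

### A.6 Proof of Theorem 3-1

Let $\rho(T)\le\rho<\rho_*$ with $T\ne\emptyset$. Let $\beta>0$ be sufficiently small in terms of $j$, $k$ and $\rho$.

#### A.6.1 A homogeneous subfamily

This step is in the spirit of Füredi's method [13]. Start with a family $F\subset T$ of at least $k^{-k}|T|$ transversals. Its density $d=|F|/n^j$ is at most $1$. Call the initial density $d_0$.

For $I\subset[k]$, let $\operatorname{cl}(I)$ be the set of $a\in[k]$ such that $t_a$ is a function of $t_I$ on $F$. For $t$ uniform in $F$, let
$$g(I,a)=\max_\phi\ \Pr[t_a=\phi(t_I)]$$
be the best probability of guessing $t_a$ from $t_I$.

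If some $a\notin\operatorname{cl}(I)$ has $g(I,a)>\beta d$, replace $F$ by the subfamily on which the best guess is correct, and update $d$. The new value of $\beta d$ is at least the square of the old one. Each step puts a new element into a closure, and closures never shrink. After at most $k2^k$ steps we have $\beta d\ge(\beta d_0)^{1/c_k}$ and
$$g(I,a)\le\beta d\qquad\text{whenever }a\notin\operatorname{cl}(I). \tag{6}$$

If $d\le1/n$, then $\beta d_0\le n^{-c_k}$, which is the required bound. We assume $d>1/n$ and derive a contradiction. Now $|F|>n^{j-1}$, so no $(j-1)$-subset of $[k]$ has closure $[k]$.

Call $S$ a *basis* if $\operatorname{cl}(S)=[k]$. Put
$$r_S=\mathbb E\,\lambda(t,t_S),\qquad r(X)=\sum_{S\subset X}r_S\quad(X\subset[k]).$$
By (3), $r([k])=1$. If $S$ is not a basis, then $t_S$ takes at most $\beta|F|$ values by (6), since a guess can be correct on at least one member for each value. Hence (3) gives $\mathbb E\lambda(t,t_S)^2\le C^2\beta$, and
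$$|r_S|\le C\sqrt\beta\qquad\text{if $S$ is not a basis.} \tag{7}$$

Since $\sum_i r([k]\setminus\{i\})=k-j$, we can fix $i$ with
$$r([k]\setminus\{i\})\ge1-j/k. \tag{8}$$
By (7) and (8), some basis $S_0$ avoids $i$.

#### A.6.2 Finding the extra face

Call a pair $(\pi,l)$ *admissible* if $|\pi|=j-1$, $i\notin\pi$, and $\pi\cup\{l\}$ is a basis. We allow $l=i$. For an admissible pair, $l\notin\operatorname{cl}(\pi)$, since otherwise $\operatorname{cl}(\pi)=[k]$. Put
$$X(\pi,l)=(\operatorname{cl}(\pi)\setminus\{i\})\cup\{l\}.$$

We claim that if $(\pi,l)$ and $(\pi',l)$ are admissible and $\pi'\subset\operatorname{cl}(\pi)$, then $\operatorname{cl}(\pi')=\operatorname{cl}(\pi)$. Here $t_{\pi'}$ is a function of $t_\pi$. Each value of $t_{\pi'}$ has probability at most $n/|F|$, because $\pi'\cup\{l\}$ is a basis. Guess $t_\pi$ by sampling from its conditional distribution given $t_{\pi'}$. This succeeds with probability at least
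$$\frac{|F|}{n}\sum_x\Pr[t_\pi=x]^2\ge\frac{|F|}{n^j}=d>\beta d .$$
Some deterministic guess does at least as well, so (6) gives $\pi\subset\operatorname{cl}(\pi')$. This proves the claim.

Group the admissible pairs into classes according to $l$ and $\operatorname{cl}(\pi)$. A basis inside $X(\pi,l)$ must contain $l$, since $\operatorname{cl}(\pi)\ne[k]$. By the claim, the bases inside $X(\pi,l)$ are exactly the sets $\pi'\cup\{l\}$ with $(\pi',l)$ in the class of $(\pi,l)$.

Give an admissible pair weight $1$ if $l=i$, and weight $1/j$ otherwise. A basis containing $i$ arises from one pair, and any other basis arises from $j$ pairs. So every basis receives total weight $1$.

The total weight is thus at most $K$, and by (7) the weighted sum of the numbers $r_{\pi\cup\{l\}}$ is $1-O(\sqrt\beta)$. Weights are constant on classes, so in some class these numbers have average at least $1/K-O(\sqrt\beta)$. This bound is positive, so it also bounds their sum from below. Fix $(\pi,l)$ in that class. Using (7) again,
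$$r(X(\pi,l))\ge1/K-O(\sqrt\beta). \tag{9}$$

#### A.6.3 Exchanging one vertex

Choose $t$ uniformly in $F$, and then $t'$ uniformly among the members of $F$ with $t'_\pi=t_\pi$. The distribution is symmetric in $t$ and $t'$, and the two agree on $\operatorname{cl}(\pi)$. By (6), the event $\mathcal E$ that they differ in every coordinate outside $\operatorname{cl}(\pi)$ has probability at least $1-k\beta$.

On $\mathcal E$, consider the $k$-set
$$\tau=(t\setminus\{t_i\})\cup\{t'_l\}.$$
We have $t'\ne t$ and $\tau\ne t$, because $t'_l\notin t$. The basis $S_0$ contains some $a\notin\operatorname{cl}(\pi)$, and $t_a\in\tau\setminus t'$, so also $\tau\ne t'$. Thus (4) applies.

Index the vertices of $\tau$ by $([k]\setminus\{i\})\cup\{\star\}$, where $\star$ indexes $t'_l$. Expand $\mathbb E[\mathbf 1_{\mathcal E}(y_\tau(t)+y_\tau(t'))]$ over the faces $\tau_J$. There are three kinds of terms.

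- The terms $\lambda(t,\tau_J)$ with $\star\notin J$ contribute $r([k]\setminus\{i\})+O(\beta)$.
- The terms $\lambda(t',\tau_J)$ with $J\subset(\operatorname{cl}(\pi)\setminus\{i\})\cup\{\star\}$ contribute $r(X(\pi,l))+O(\beta)$.
- Each remaining term has the form $\lambda(s,\tau_J)$, where $(s,s')$ is $(t,t')$ or $(t',t)$, and $\tau_J$ contains $s'_a$ for a fixed $a\notin\operatorname{cl}(\pi)$.

To bound a term of the third kind, put $p(s)=\max_v\Pr[s'_a=v\mid s]$. Its mean is $g(\pi,a)\le\beta d$. So the event $\mathcal G=\{p(s)\le\sqrt\beta\,d\}$ has probability at least $1-\sqrt\beta$.

The probability that $\mathcal E\cap\mathcal G$ holds and $(s,\tau_J)$ takes a given value is at most $j\sqrt\beta\,d/|F|=j\sqrt\beta/n^j$. By (3),
$$\mathbb E\bigl[\mathbf 1_{\mathcal E\cap\mathcal G}\,\lambda(s,\tau_J)^2\bigr]\le\frac{j\sqrt\beta}{n^j}\sum_\sigma\sum_{s\in F}\lambda(s,\sigma)^2\le jC^2\sqrt\beta .$$
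Since $|\lambda|\le C$, the term contributes $O(\beta^{1/4})$ in absolute value.

Combining (4), (8) and (9), we obtain
$$\rho\ge1-\frac jk+\frac1K-O(\beta^{1/4}).$$
For small $\beta$ this contradicts $\rho<\rho_*$. ∎

### A.7 Proof of Theorem 4

By (1), the triangles of a graph attaining $\mathrm{RS}(n)$ form a support with $\alpha(T)\le2/3$. This gives both lower bounds involving $\mathrm{RS}(n)$.

#### A.7.1 Proof of Theorem 4-1

Let $\alpha(T)<1$. We may assume $n\ge6$. Call a member *isolated* if it shares no edge with another member.

Apply (2) to the sum of the columns of the isolated members. It shows that every triangle formed by their edges belongs to $T$. Such a triangle shares an edge with an isolated member, so it is that member. Hence there are at most $\mathrm{RS}(n)$ isolated members.

The *link* of a vertex $b$ is the graph of pairs $e$ with $e\cup\{b\}\in T$. No link contains a $4$-cycle. Otherwise the cycle, $b$ and any sixth vertex would span an octahedron with at least four of its eight triangles in $T$. Alternating signs on these triangles form a kernel vector, which would give $\rho(T)\ge1$.

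For each nonisolated member, choose a shared edge $e$, write the member as $e\cup\{b\}$, and assign it to $b$. Suppose some $b$ receives more than $162$ members. A graph with maximum degree and matching number at most $9$ has at most $162$ edges. So the chosen edges contain a star or a matching $e_1,\dots,e_{10}$.

For each $i$, choose $c_i\ne b$ with $e_i\cup\{c_i\}\in T$. Each $c_i$ lies in at most one of the ten edges. The directed graph with an arc $i\to l$ when $c_i\in e_l$ has outdegrees at most one, so it is $3$-colorable. We may therefore keep four indices, say $1,\dots,4$, such that $\{b,c_1,\dots,c_4\}$ is disjoint from $e_1\cup\dots\cup e_4$. In the star case the four $c_i$ are distinct, since otherwise the link of the center would contain a $4$-cycle.

Choose a vertex $x_i\in e_i$, different from the center in the star case. The link of $b$ has no $4$-cycle, so after renumbering, $\tau=\{b,x_1,x_2\}\notin T$. Put
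$$v_i=a_{e_i\cup\{b\}}-a_{e_i\cup\{c_i\}},\qquad v=v_1+v_2-v_3-v_4 .$$
The entries of $v$ lie in $\{0,\pm1\}$; in the star case, the entry on the edge from $b$ to the center cancels. The support of $v$ is a bipartite graph, so $|\langle a_t,v\rangle|\le2$ for every triangle $t$. But $\langle a_\tau,v\rangle=2$, contradicting (2). Hence at most $162n$ members are nonisolated. ∎

#### A.7.2 Proof of Theorem 4-2

*Upper bounds.* Let $\rho(T)\le\rho<1$. Apply Lemma A-3 to $T$, with $8\beta<1-\rho$, and with $8\beta<2/3-\rho$ if $\rho<2/3$. Some $S\in L$, say $S=\{1,2\}$, has $\lambda(t,t_S)\ge1/|L|-4\beta$ for all $t\in F$.

Let $D$ be the number of ordered pairs of distinct $t,t'\in F$ with $t_1=t'_1$. By Cauchy–Schwarz, $D\ge|F|^2/n-|F|$. For such a pair, $t_2\ne t'_2$, and $\tau=\{t_1,t_2,t'_2\}$ differs from both $t$ and $t'$. We have
$$y_\tau(t)=\lambda(t,t_S)+\lambda(t,\{t_1,t'_2\})+\lambda(t,\{t_2,t'_2\}).$$
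In each of the last two terms, the arguments of $\lambda$ determine $t'$. By (3), each has mean square at most $C^2n^2/D$ over the pairs. The same holds for $y_\tau(t')$. If $D>0$, averaging (4) gives
$$\rho\ge\frac2{|L|}-8\beta-\frac{4Cn}{\sqrt D}.$$
If $\rho<2/3$ or $|L|\le2$, it follows that $D=O_\rho(n^2)$. Then $|T|=O_\rho(n^{3/2})$, which is also $O_\rho(\mathrm{RS}(n))$.

If $|L|=3$, the members of $F$ are edge-disjoint. Let $w$ be the certificate for the signs $+1$ on $F$ and $-1$ on $T\setminus F$. Choose $F'\subset F$ of proportion $\Omega_\rho(1)$ on which each of the three values $w_{t_S}$ varies by less than $(1-\rho)/3$.

Any triangle formed by edges of $F'$ is a transversal with total $w$-weight greater than $\rho$, so it belongs to $F$. By edge-disjointness it belongs to $F'$. Therefore $|F'|\le\mathrm{RS}(n)$ and $|T|=O_\rho(\mathrm{RS}(n))$.

*Lower bound for $\rho\ge5/9$.* There are triple systems $T$ with $(1/6+o(1))n^{3/2}$ members and no Berge cycle of length $2$, $3$ or $4$ [14]. In the graph of covered pairs, every triangle is then a member, and two nonadjacent vertices have at most one common neighbor.

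Give the edges of $t\in T$ the weight $\varepsilon_t/3$. Give a nonadjacent pair $xz$ with common neighbor $y$ the weight $-(w_{xy}+w_{yz})/6$, and give all other pairs weight $0$. Uncovered pairs have absolute weight at most $1/9$. A triple with two, one or no covered pairs has absolute total weight at most
$$\frac56\cdot\frac23=\frac59,\qquad\frac13+\frac29=\frac59,\qquad\frac13,$$
respectively. By Lemma A-1, $\rho(T)\le5/9$. ∎

#### A.7.3 Proof of Theorem 4-3

Let $s=\lfloor3n/2\rfloor$. The triples of Motivating example 3 are edge-disjoint, and there are $n^2/8+O(n)$ of them. Write $\bar a=a-s/3$ and put
$$u_{ab}=\tfrac12(\bar a^2+\bar b^2)+2\bar a\bar b .$$
The total of $u$ on a triple $\{a,b,c\}$ is $(a+b+c-s)^2$, so Lemma 1 gives $\rho(T)<1$.

For the upper bound we use the following theorem of [9]. If a sum of $r$ trilinear monomials with no variable in common is a limit of linear changes of the three groups of variables in
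$$\sum_{a,b,c\in V}X_{ab}Y_{bc}Z_{ca},$$
then $r\le\lceil3n^2/4\rceil$.

Let $T$ be edge-disjoint with $\rho(T)<1$. Let $w$ be the certificate for all signs $+1$, with $\rho=\rho(T)$, and put $u_{ab}=1/3-w_{ab}$ for $a\ne b$. Choose the diagonal values $u_{aa}$ sufficiently large. Then $u_{ab}+u_{bc}+u_{ca}$ is zero when $\{a,b,c\}\in T$ and positive for all other ordered triples.

Multiply each of $X_{ab}$, $Y_{ab}$ and $Z_{ab}$ by $\zeta^{u_{ab}}$, and let $\zeta\downarrow0$. The limit has one monomial for each ordering of each member. No variable occurs twice, because the members are edge-disjoint. Hence $6|T|\le\lceil3n^2/4\rceil$. ∎
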